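\documentclass[10pt,journal,onecolumn,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\B}{\mathcal{B}}
\newcommand{\Vol}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\Dh}{\widehat{D}}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{Consistency of Nonparametric Divergence Estimates \\ via Fatou's Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many kernels between distributions are built from integrals $\int p^\alpha q^\beta p$, which can be estimated from $k$th nearest neighbor distances with $k$ fixed.
We give a short, self-contained proof of the $L_2$ consistency theorem of Sutherland, Xiong, P\'oczos, and Schneider for this estimator.
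The proof consists of one Poisson limit, one identity, and Fatou's lemma.
It covers a larger range of exponents, and of the original assumptions it needs only asymptotic unbiasedness at $(2\alpha,2\beta)$ with a finite limit.
We then derive asymptotic unbiasedness from conditions on the densities, using a single Beta integral and no continuity.
The original unbiasedness statement is false for some negative exponents.
We prove it for every pair of exponents at which it is true, and give corrected conditions for the others.
\end{abstract}

\section{Introduction}

Kernel machines can learn from groups of data points if each group is viewed as a sample from a density and a kernel between densities is estimated from the samples.
Sutherland et al.~\cite{source} take this approach with kernels built from $D_{\alpha,\beta}=\int p^\alpha q^\beta p$.
Their main theoretical result is that a $k$-nearest-neighbor ($k$-NN) estimator of $D_{\alpha,\beta}$ is $L_2$ consistent for fixed $k$.

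Up to a constant, the estimator is an average $\bar T$ of $n$ nonnegative terms $T_i$.
Their limiting distribution is easy to find.
They are dependent and unbounded, however, and the work in existing proofs lies in passing from distributions to moments.

We shorten this passage by using only one-sided limits.
For exchangeable, square-integrable $T_1,\dots,T_n$ and any $\mu\ge0$,
\begin{equation}\label{eq:identity}
  \Exp(\bar T-\mu)^2
  =\Exp T_1^2-\frac{n-1}{2n}\Exp(T_1-T_2)^2-2\mu\Exp T_1+\mu^2 .
\end{equation}
The first expectation on the right is a multiple of the mean of the same estimator at $(2\alpha,2\beta)$.
The other two carry minus signs, so we need only \emph{lower} bounds for them, and Fatou's lemma supplies these.
No covariance has to be estimated.

To control the mean, we measure each $k$-NN ball by its \emph{probability mass}.
This mass has an exact Beta distribution whatever the center and the density, so one integral gives all the moment bounds we need.

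\section{Related Work}

The tools we use are classical.
We describe here where they come from and which parts of earlier arguments they replace.

\paragraph*{\textbf{Pointwise limits}}
The Erlang limit of a rescaled $k$-NN ball underlies the entropy estimators of Leonenko et al.~\cite{lps} and the divergence estimators of P\'oczos et al.~\cite{ps,pxs}.
The proof outlined in \cite{source} refers to \cite{ps} for its details.
It takes this limit at a fixed center, and then uses asymptotic uniform integrability and a uniform version of Lebesgue's lemma to reach the moments.
Bulinski and Dimitrov~\cite{bd} give a complete argument of this type for the Kullback--Leibler divergence, under tail conditions similar in purpose to our condition (iv) below.
We integrate over the centers while still dealing with probabilities, where bounded convergence suffices.

\paragraph*{\textbf{Laws of large numbers in geometric probability}}
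The closest method to ours is that of Penrose and Yukich~\cite{py03}.
They couple a single sample to a Poisson process and obtain $L_2$ laws for stabilizing functionals with a bounded moment of order greater than two.
They also note that Fatou's lemma bounds the mean from below.
In \cite{py11} they apply this theory to powers of $k$-NN distances and show that heavy tails can prevent convergence of the mean; our counterexample uses the same mechanism.
We keep their plan of showing that two terms are asymptotically independent, which is also standard in propagation of chaos~\cite{sznitman}.
We need no point process, coupling, or stabilization, and our Theorem~\ref{thm:L2} needs no moment beyond the second.

\paragraph*{\textbf{Finite-sample bounds}}
Singh and P\'oczos~\cite{sp} and Ryu et al.~\cite{ryu} obtain rates for H\"older densities, the latter for a truncated estimator.
Following Biau and Devroye~\cite{biau}, they control the variance with the Efron--Stein inequality and a geometric bound on how many points can share a neighbor.
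Berrett and Samworth~\cite{bs} prove efficiency for weighted estimators.
These results say more than consistency, but they require smoothness that \cite{source} does not assume.

\paragraph*{\textbf{Classical tools}}
The Beta distribution of the mass of a $k$-NN ball is well known; see \cite{biau,sp}.
Our use of \eqref{eq:identity} is modeled on the proof by Fatou's lemma that almost everywhere convergence and convergence of norms imply convergence in norm~\cite{novinger}.

\section{Formal Problem Setting}

\subsection{The estimator}

Let $X_{1:n}$ and $Y_{1:m}$ be independent i.i.d.\ samples from distributions $P$ and $Q$ on $\R^d$ with densities $p$ and $q$.
Fix $k\ge1$, and let $n,m>k$.
Limits are taken as $n,m\to\infty$, at arbitrary relative rates.
We write $\B(x,r)$ for a closed ball, $\Vol$ for volume, $\bar c_d\doteq\Vol(\B(0,1))$, and $\M\doteq\{p>0\}$ for the support of $p$.
The target is
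\[
  D_{\alpha,\beta}\doteq\int_\M p^\alpha(x)\,q^\beta(x)\,p(x)\,\ud x\in[0,\infty],
\]
where $0^0=1$ and $0^\beta=\infty$ for $\beta<0$.

Write $\rho_k(i)$ and $\nu_k(i)$ for the distances from $X_i$ to its $k$th nearest neighbors in $X_{1:n}\setminus\{X_i\}$ and in $Y_{1:m}$, and put
\[
  a_i\doteq\frac{1}{(n-1)\,\bar c_d\,\rho_k^d(i)},\qquad
  b_i\doteq\frac{1}{m\,\bar c_d\,\nu_k^d(i)},\qquad
  T_i\doteq a_i^\alpha b_i^\beta .
\]
Thus $ka_i$ and $kb_i$ are the usual $k$-NN density estimates at $X_i$, and the $T_i$ are exchangeable.
For $\alpha,\beta<k$, the estimator of \cite{source} is
\[
  \Dh_{\alpha,\beta}\doteq\frac{\bar T}{g_{\alpha,\beta}},\qquad
  \bar T\doteq\frac1n\sum_{i=1}^nT_i,\qquad
  g_{\alpha,\beta}\doteq\frac{\Gamma(k-\alpha)\,\Gamma(k-\beta)}{\Gamma(k)^2}.
\]

\subsection{The original assumptions}\label{sec:original}

The theorems of \cite{source} assume that almost every point of $\M$ is interior, and that
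\[
  r_\M\doteq\inf_{0<r<1}\,\inf_{x\in\M}
  \frac{\Vol(\B(x,r)\cap\M)}{\Vol(\B(x,r))}>0 .
\]
A density whose exponent ($\alpha$ for $p$, $\beta$ for $q$) is positive must be bounded away from zero and uniformly continuous.
A density whose exponent is negative must be bounded.
Theorem~2 of \cite{source} then asserts asymptotic unbiasedness for $|\alpha|,|\beta|<k$.

The main result, Theorem~3 of \cite{source}, asserts $L_2$ consistency for $k\ge2$ and $|\alpha|,|\beta|<(k-1)/2$.
Its hypotheses also include those in the paragraph that introduces it:
the estimator is asymptotically unbiased at $(\alpha,\beta)$ and at $(2\alpha,2\beta)$, and $D_{\alpha,\beta}$ and $D_{2\alpha,2\beta}$ are finite.

\subsection{Regular supports}\label{sec:regular}

Call $\M$ \emph{regular} if it is bounded and $r_\M>0$.
In that case there is a $c>0$ with
\begin{equation}\label{eq:volume}
  \Vol(\B(x,r)\cap\M)\ge c\,r^d
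  \qquad\text{for } x\in\M,\ 0<r\le1+\diam\M .
\end{equation}
If $r_\M>0$ and $\Vol(\M)<\infty$, then $\M$ is regular.
Indeed, an unbounded $\M$ would contain the centers of infinitely many disjoint balls of radius $1/2$, each meeting $\M$ in volume at least $r_\M\bar c_d2^{-d}$.

\section{Methods}

\subsection{Consistency of $\Dh_{\alpha,\beta}$}

\begin{theorem}[Asymptotic unbiasedness]\label{thm:mean}
Let $\alpha,\beta<k$, and assume the following.
\begin{itemize}
  \item[(i)] If $\alpha>0$, then $p$ is bounded.
  \item[(ii)] If $\beta>0$, then $q$ is bounded on the set of points within distance $1$ of $\M$.
  \item[(iii)] If $\alpha<0$, then $\M$ is regular and $\int_\M p^{1+\alpha}<\infty$.
  \item[(iv)] If $\beta<0$, then $\M$ is regular, $q$ is bounded away from zero on $\M$, and $\Exp\|Y_1\|^\varepsilon<\infty$ for some $\varepsilon>0$.
\end{itemize}
Then $\Exp\Dh_{\alpha,\beta}\to D_{\alpha,\beta}<\infty$.
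\end{theorem}

\begin{theorem}[$L_2$ consistency]\label{thm:L2}
Let $\alpha,\beta<k/2$, and let $p$ and $q$ be any densities for which $\Exp\Dh_{2\alpha,2\beta}\to D_{2\alpha,2\beta}<\infty$.
Then
\[
  \lim_{n,m\to\infty}\Exp\left[\bigl(\Dh_{\alpha,\beta}-D_{\alpha,\beta}\bigr)^2\right]=0 .
\]
In particular, this holds whenever (i)--(iv) hold for $(2\alpha,2\beta)$.
\end{theorem}

The hypotheses of \cite[Theorem~3]{source} include those of Theorem~\ref{thm:L2}, so that result follows in full.
The Appendix shows that we also recover \cite[Theorem~2]{source} for $\beta>0$, and for $\beta=0$ with $\alpha\notin(-1,0)$.
For all other exponents that statement is false as printed.

\subsection{The Limit of Two Terms}

Let $X\sim p$, $G$, and $H$ be independent, where $G$ and $H$ have the Erlang density $u^{k-1}e^{-u}/\Gamma(k)$.
Define
\[
  T\doteq\bigl(p(X)/G\bigr)^\alpha\bigl(q(X)/H\bigr)^\beta ,
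\]
and let $T'$ be an independent copy of $T$.
Since $\Exp G^{-\gamma}=\Gamma(k-\gamma)/\Gamma(k)$ for $\gamma<k$, we have, for $\alpha,\beta<k$,
\begin{equation}\label{eq:means}
  \Exp T=g_{\alpha,\beta}\,D_{\alpha,\beta},
  \qquad\text{while}\qquad
  \Exp T_1=g_{\alpha,\beta}\Exp\Dh_{\alpha,\beta}.
\end{equation}

\begin{lemma}\label{lem:pair}
For any densities $p$ and $q$, $(T_1,T_2)$ converges in distribution to $(T,T')$ in $[0,\infty]^2$.
\end{lemma}

\begin{IEEEproof}
Condition on $X_1=x_1$ and $X_2=x_2$.
Almost surely $x_1\ne x_2$ and, by Lebesgue's differentiation theorem, the averages of $p$ and $q$ over $\B(x_i,r)$ tend to $p(x_i)$ and $q(x_i)$ as $r\to0$.

Fix $s_1,s_2>0$, and let $S_i$ be the ball about $x_i$ of volume $1/((n-1)s_i)$.
For large $n$ these two balls are disjoint, and $a_i<s_i$ exactly when $S_i$ contains fewer than $k$ of $X_3,\dots,X_n$.
The two counts have joint generating function
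\[
  \Bigl(1+\sum_{i=1}^2(z_i-1)P(S_i)\Bigr)^{n-2}
  \longrightarrow\ \prod_{i=1}^2e^{(z_i-1)p(x_i)/s_i},
\]
so they converge to independent Poisson variables with means $p(x_i)/s_i$.
A Poisson variable with mean $\lambda\ge0$ is less than $k$ with probability $\Pr(G>\lambda)$.
Hence
\[
  \Pr(a_1<s_1,\ a_2<s_2\mid x_1,x_2)\longrightarrow\prod_{i=1}^2\Pr\bigl(p(x_i)/G<s_i\bigr).
\]
Counting the points of $Y_{1:m}$ gives the same statement for $(b_1,b_2)$, with $q$ and $H$.
The pairs $(a_1,a_2)$ and $(b_1,b_2)$ are conditionally independent.
Multiply the two limits and integrate over $(x_1,x_2)$ by bounded convergence.
This shows that $(a_1,b_1)$ and $(a_2,b_2)$ converge jointly to independent copies of $(p(X)/G,\,q(X)/H)$.
Finally, $p(X)>0$ almost surely, and $(a,b)\mapsto a^\alpha b^\beta$ is continuous from $(0,\infty)\times[0,\infty)$ to $[0,\infty]$.
\end{IEEEproof}

We use Fatou's lemma in the following form: if $Z_j$ converges in distribution to $Z$ in $[0,\infty]$, then $\liminf\Exp Z_j\ge\Exp Z$.
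To see this, note that $\Exp Z_j\ge\Exp\min(Z_j,L)\to\Exp\min(Z,L)$, and let $L\to\infty$.
In particular, for all densities,
\begin{equation}\label{eq:fatou}
  \liminf\Exp T_1\ge\Exp T .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:L2}}

Squaring $T_1$ or $T$ doubles both exponents.
By \eqref{eq:means}, the hypothesis therefore says that $\Exp T_1^2\to\Exp T^2<\infty$.
Put $\mu\doteq\Exp T$.
For large $n$ and $m$, exchangeability gives
\[
  \Exp\bar T^2=\frac1n\Exp T_1^2+\frac{n-1}{n}\Exp T_1T_2
  =\Exp T_1^2-\frac{n-1}{2n}\Exp(T_1-T_2)^2,
\]
which proves \eqref{eq:identity}.
Since $T$ and $T'$ are almost surely finite, Lemma~\ref{lem:pair} and Fatou's lemma give
\[
  \liminf\Exp(T_1-T_2)^2\ge\Exp(T-T')^2=2(\Exp T^2-\mu^2).
\]
Inserting this and \eqref{eq:fatou} into \eqref{eq:identity}, we obtain
\[
  \limsup\Exp(\bar T-\mu)^2\le\Exp T^2-(\Exp T^2-\mu^2)-2\mu^2+\mu^2=0 .
\]
As $\bar T-\mu=g_{\alpha,\beta}(\Dh_{\alpha,\beta}-D_{\alpha,\beta})$, this is the claim.
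The last sentence of the theorem follows from Theorem~\ref{thm:mean}, which we prove next.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:mean}}

Under (i)--(iv), $q^\beta$ is bounded on $\M$ and $\int_\M p^{1+\alpha}<\infty$, so $D_{\alpha,\beta}<\infty$.
By \eqref{eq:means} and \eqref{eq:fatou}, it remains to show that $\limsup\Exp T_1\le\Exp T$.
Below, $n$ and $m$ are large, and $K$ denotes constants depending only on $p,q,d,k,\alpha,\beta,\varepsilon$.
Abbreviate $N\doteq n-1$, $\rho\doteq\rho_k(1)$, $\nu\doteq\nu_k(1)$, and
\[
  U_p\doteq P(\B(X_1,\rho)),\qquad U_q\doteq Q(\B(X_1,\nu)).
\]

For fixed $x$, the function $r\mapsto P(\B(x,r))$ is the continuous distribution function of $\|X_j-x\|$.
Therefore
\begin{equation}\label{eq:uniform}
  P\bigl(\B(x,\|X_j-x\|)\bigr)\ \text{ is uniform on }[0,1].
\end{equation}
Given $X_1$, the mass $U_p$ is thus the $k$th smallest of $N$ independent uniform variables.
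So $U_p$ is $\mathrm{Beta}(k,N-k+1)$ and independent of $X_1$.
Likewise, $U_q$ is $\mathrm{Beta}(k,m-k+1)$ and independent of all of $X_{1:n}$.
The Beta function satisfies $\mathrm B(s,t)\sim\Gamma(s)t^{-s}$ as $t\to\infty$, so for fixed $\gamma<k$ and $\lambda\ge0$,
\begin{equation}\label{eq:beta}
  \Exp\bigl[(NU_p)^{-\gamma}(1-U_p)^{-\lambda}\bigr]
  =N^{-\gamma}\,\frac{\mathrm B(k-\gamma,\,N-k+1-\lambda)}{\mathrm B(k,\,N-k+1)}=O(1).
\end{equation}
The same holds for $m$ and $U_q$.
We now compare each factor of $T_1$ with the corresponding mass.

\paragraph*{\textbf{The second factor}}
We claim that, for some fixed $\lambda\ge0$,
\begin{equation}\label{eq:b}
  b_1^\beta\le W\doteq K\,(mU_q)^{-\beta}(1-U_q)^{-\lambda}.
\end{equation}
This is trivial for $\beta=0$.
For $\beta>0$ we have $U_q\le K\nu^d$, by (ii) if $\nu\le1$ and by $U_q\le1$ otherwise, so $\lambda=0$ works.
For $\beta<0$, (iv) and \eqref{eq:volume} give $\min(\nu,1)^d\le KU_q$.
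Since $\M$ is bounded, Markov's inequality gives $1-U_q\le K\nu^{-\varepsilon}$, and so $\max(\nu,1)^d\le K(1-U_q)^{-d/\varepsilon}$.
Multiplying the bounds on the minimum and the maximum gives \eqref{eq:b} with $\lambda=|\beta|d/\varepsilon$.

\paragraph*{\textbf{The first factor}}
We claim that for every $\eta>0$ there are a constant $K_\eta$, not depending on $n$, and a function $Z\ge0$ of $X_{1:n}$ such that
\begin{equation}\label{eq:a}
  a_1^\alpha\le K_\eta\,(NU_p)^{-\alpha}+Z,\qquad\Exp Z\le\eta .
\end{equation}
For $\alpha\ge0$ we take $Z=0$: the case $\alpha=0$ is trivial, and otherwise (i) gives $U_p\le K\rho^d$.

For $\alpha<0$, take $\delta>0$ and put $\M_\delta\doteq\{0<p<\delta\}$ and $J\doteq\B(X_1,\rho/2)\cap\M_\delta$.
The rest of $\B(X_1,\rho/2)\cap\M$ has volume at most $U_p/\delta$.
So \eqref{eq:volume} gives $\rho^d\le K(U_p/\delta+\Vol(J))$, and hence
\[
  a_1^\alpha\le K\,(NU_p/\delta)^{|\alpha|}+Z,\qquad Z\doteq K\,(N\Vol(J))^{|\alpha|}.
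\]
If $p$ is bounded away from zero on $\M$, then $Z=0$ for small $\delta$, and \eqref{eq:a} is proved.

In general, let $\theta\doteq\max(|\alpha|,1)$, so that $\int_\M p^{1-\theta}<\infty$ by (iii).
Since $P(J)\le U_p$, H\"older's inequality gives $\Vol(J)^\theta\le U_p^{\theta-1}\int_Jp^{1-\theta}$.
Let $\xi_z\doteq P(\B(z,\|X_1-z\|))$.
If $z\in J$, the ball in this definition lies inside $\B(X_1,\rho)$, so $\xi_z\le U_p$.
For fixed $z$, $\xi_z$ is uniform by \eqref{eq:uniform}, and it is independent of $U_p$ because it depends only on $X_1$.
By Tonelli's theorem,
\[
  \Exp(N\Vol(J))^\theta
  \le N^\theta\int_{\M_\delta}p^{1-\theta}(z)\,
     \Exp\bigl[U_p^{\theta-1}\mathbf 1\{\xi_z\le U_p\}\bigr]\,\ud z
  =\Exp\bigl[(NU_p)^\theta\bigr]\int_{\M_\delta}p^{1-\theta}.
\]
By \eqref{eq:beta}, this tends to zero with $\delta$, uniformly in $n$.
So does $\Exp Z$, because $|\alpha|\le\theta$.
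This proves \eqref{eq:a}.

\paragraph*{\textbf{The product}}
Fix $\tau>1$ with $\tau\alpha,\tau\beta<k$.
By \eqref{eq:b} and \eqref{eq:a}, $T_1\le A+ZW$, where $A\doteq K_\eta(NU_p)^{-\alpha}W$.
For every $L>0$ we have $(A-L)_+\le L^{1-\tau}A^\tau$, and therefore
\[
  T_1\le\min(T_1,L)+L^{1-\tau}A^\tau+ZW .
\]
Since $W$ is independent of $X_{1:n}$, \eqref{eq:beta} shows that $\Exp ZW\le K\eta$ and that $\Exp A^\tau$ is at most a constant $K'_\eta$.
By Lemma~\ref{lem:pair}, $\Exp\min(T_1,L)\to\Exp\min(T,L)$.
Hence
\[
  \limsup\Exp T_1\le\Exp T+K'_\eta L^{1-\tau}+K\eta .
\]
Let $L\to\infty$, and then $\eta\to0$.
\hfill$\blacksquare$

\section{Discussion and Conclusion}

We have shown that the $L_2$ consistency theorem of \cite{source} follows from counting points in two disjoint balls and applying Fatou's lemma.
The unbiasedness that it assumes follows, under (i)--(iv), from the Beta distribution of a $k$-NN mass.
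Neither argument uses continuity of the densities, and neither gives a rate of convergence.

The requirement on $k$ also weakens, from $k>2\max(|\alpha|,|\beta|)+1$ to $k>2\max(\alpha,\beta)$.
For example, the estimate of the Hellinger term $D_{-1/2,1/2}$ is $L_2$ consistent for every $k\ge2$ when $\M$ is regular and $q$ is bounded.
The term $D_{-1,2}$ of the $L_2$ distance is now within range at $k=5$, the value used in the experiments of \cite{source}.

\appendix

This appendix, on which the proofs above do not depend, determines when the original unbiasedness statement is true.
The conditions recalled in Section~\ref{sec:original} do not name the sets on which they hold.
We read ``bounded away from zero'' as holding on $\M$, the domain of integration, and uniform continuity of a density as holding on its own support.

\begin{proposition}
Fix $|\alpha|,|\beta|<k$.
If $\beta>0$, or if $\beta=0$ and $\alpha\notin(-1,0)$, then the conditions of \cite[Theorem~2]{source} imply $\Exp\Dh_{\alpha,\beta}\to D_{\alpha,\beta}$.
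In every other case there are densities on $\R$ that satisfy those conditions and have $D_{\alpha,\beta}<\infty$, but $\Exp\Dh_{\alpha,\beta}=\infty$ for all $n$ and $m$.
\end{proposition}

\begin{IEEEproof}
If $D_{\alpha,\beta}=\infty$, the first assertion follows from \eqref{eq:means} and \eqref{eq:fatou}.
So let $D_{\alpha,\beta}<\infty$.
Since $\beta\ge0$, we need only check (i)--(iii).

If either exponent is positive, then some density is bounded away from zero on $\M$.
Thus $\Vol(\M)<\infty$, and $\M$ is regular by Section~\ref{sec:regular}.
A uniformly continuous function on a subset of $\R^d$ is bounded on bounded sets, so (i) and (ii) hold.

Now let $\alpha<0$.
If $\beta>0$, then $\M$ is regular as above, and $\int_\M p^{1+\alpha}\le D_{\alpha,\beta}/\inf_\M q^\beta<\infty$.
If $\beta=0$ and $\alpha\le-1$, then $\int_\M p^{1+\alpha}=D_{\alpha,0}<\infty$.
Here the integrand is bounded away from zero because $p$ is bounded, so $\Vol(\M)<\infty$ and $\M$ is again regular.
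This gives (iii), and Theorem~\ref{thm:mean} applies.

For the second assertion, let $t_j\doteq2^{2^j}$ and
\[
  f(x)\doteq\frac12e^{-x}\,\mathbf 1\{x\ge0\}
  +\frac12\sum_{j\ge1}\mathbf 1\{t_j\le x\le t_j+2^{-j}\}.
\]
This is a bounded density.
Its support $[0,\infty)$ satisfies the conditions on $\M$ in Section~\ref{sec:original}, and $\int f^s<\infty$ for $0<s<1$ by subadditivity of $u\mapsto u^s$.
Let $R$ be the distance from a point of $[0,1]$ to its $k$th nearest neighbor among $N\ge k$ independent draws from $f$.
All the draws are at least $t_j$ with probability at least $2^{-(j+1)N}$.
For every $\theta>0$, therefore,
\[
  \Exp R^\theta\ge\sup_j\,(t_j-1)^\theta\,2^{-(j+1)N}=\infty .
\]
If $\beta<0$, take $p$ uniform on $[0,1]$ and $q=f$, and apply this to $\nu_k(1)$ given $X_{1:n}$.
If $\beta=0$ and $-1<\alpha<0$, take $p=q=f$, and apply it to $\rho_k(1)$ given $X_1\in[0,1]$.
In both cases the original conditions hold and $D_{\alpha,\beta}<\infty$, while $\Exp T_1=\infty$.
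\end{IEEEproof}

These examples also have infinite mean squared error.
The unbiasedness assumption of \cite[Theorem~3]{source} therefore cannot simply be dropped, and neither can the moment condition in (iv).

\end{document}
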